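\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Random forests with small leaves as time series models: mixing, consistency and the bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

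\begin{abstract}
A random forest fitted to the lagged values of a time series can be run forward in time, and so it defines a stationary process of its own. We study this process when the data come from a Markov chain of order $p$, such as a nonlinear autoregression. With the small leaves used in practice, the one-step predictions of a forest need not be consistent. We prove that the process is consistent all the same. It mixes at a geometric rate which does not depend on the sample size, its finite-dimensional distributions and spectral densities converge to the true ones, and it provides a valid bootstrap. Two observations per leaf suffice, or one if the trees are bagged, and the splits may depend on the responses. The resulting nonparametric bootstrap for Markov chains needs no growing block length, model order or number of neighbors.
\end{abstract}

\section{Introduction}
The random forests of Breiman \cite{breiman} predict a response by averaging many randomized decision trees. In the standard algorithm each tree is built on a bootstrap sample, its splits are selected by the CART criterion \cite{cart}, and splitting goes on until only a handful of observations is left in each leaf. Consistency results for i.i.d.\ data mostly concern other regimes, in which the leaves grow with the sample size \cite{meinshausen,ww} or each tree sees a vanishing fraction of the data \cite{sbv,wa}. There is a reason for this. With one covariate and a fixed node size, the forest is an inconsistent estimator of the regression function, however many trees are used. This was shown by Lin and Jeon \cite{linjeon} for nonadaptive trees, and recently by Chetverikov, Shaikh and Wilhelm \cite{csw} for the standard algorithm.

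To model a time series $(Y_t)$, one grows the forest on the pairs $(X_t,Y_t)$, $t=1,\dots,T$, where $X_t=(Y_{t-1},\dots,Y_{t-p})$. We call these pairs \emph{rows}. Davis and Nielsen \cite{dn} justified this practice for the nonlinear autoregression
\begin{equation}\label{nlar}
Y_t=f(X_t)+\varepsilon_t
\end{equation}
with $f$ bounded and Lipschitz. They proved that a large class of forests estimates $f$ consistently if the minimum leaf size $k$ satisfies $k/(\log T)^4\to\infty$. They also pointed out what separates this from Breiman's algorithm: there $k$ is small and fixed, the trees are bagged, and averaging over trees has a role to play. Further results for dependent data can be found in \cite{goehry,shiraishi,zlz}. In particular, Zhang, Lu and Zheng \cite{zlz} allow random weights and, for sub-Gaussian noise, need only $k/(\log T)^3\to\infty$. All of this work concerns one-step prediction.

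A time series model should deliver more than that. It should reproduce the joint distributions of the series, its spectrum, and the sampling variability of statistics computed from it. A forest offers estimates of all of these, because it can be simulated. From the current row, pick a tree, draw one of the rows in the same leaf, record its response, and move to the row which follows it in time. We call the resulting sequence the \emph{forest process}.

In this paper we show that the forest process is a consistent model of the data even when the leaves stay small. The data may come from a general Markov chain of order $p$ under a tail condition. The condition allows unbounded and discontinuous $f$ in \eqref{nlar}, and it holds for all causal Gaussian autoregressions. We prove that
\begin{enumerate}[(1)]
\item the forest process is geometrically mixing, with constants that do not depend on $T$;
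\item its finite-dimensional distributions converge to those of $(Y_t)$;
\item its spectral densities converge uniformly, and resampling from it is a consistent bootstrap for means and smooth functions of means.
\end{enumerate}
The results hold for every minimum leaf size $k\ge2$ with $k=o(T)$, even for a single tree. They also hold for $k=1$ if the trees are bagged and their number grows faster than $\log T$. Statements (1) and (3) are false for fully grown trees without bagging. The splits may be chosen by CART with no sample splitting, provided large nodes occasionally receive a balanced split in a random direction. This proviso is a weaker form of the splitting rules in \cite{dn,meinshausen}.

Resampling successors of nearby states is an old idea. It underlies the nearest neighbor bootstrap of Lall and Sharma \cite{ls}, the matched-block bootstrap of Carlstein et al.\ \cite{carlstein} and the local bootstrap of Paparoditis and Politis \cite{pp}, which are the closest relatives of the forest process. The theory of nonparametric bootstraps for Markov chains with a continuous state space \cite{bc,fkmn,horowitz,pp,rajarshi} starts from a consistent estimator of the transition law, so that the bootstrap process can inherit its behavior from the true one. Block and sieve bootstraps \cite{kunsch,buhlmann} likewise need a parameter that tends to infinity. Self-normalization \cite{shao} avoids such a parameter, but does not estimate the long-run variance. We know of no earlier proof that a bootstrap of this kind is valid with a bounded number of candidate successors. The nearest analogue may be the consistency of matching estimators with a fixed number of matches \cite{ai}. There the matching is applied once, while here it is iterated $T$ times.

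Since the fitted transition law does not converge, mixing cannot be inherited and must come from elsewhere. We show that the graph which joins rows that are consecutive in time or share a leaf is an expander. In this respect it resembles the cycle with a random matching studied by Bollob\'as and Chung \cite{bollobas}, but our matching is chosen by the algorithm after it has seen the data. The second difficulty is that each response is also an input of later rows, so adaptive splits might create serial dependence that is not there. For some trees they do (Example~\ref{exNonlocal}). We show that this cannot happen when each split is computed from the rows in its own node, as it is in CART.

The rest of the paper is organized in the following way. Section~\ref{secMixing} defines the forest process and establishes its mixing (Theorem~\ref{thmMixing}). Section~\ref{secConsistency} gives consistency (Theorem~\ref{thmLaw}) and the results on spectra and the bootstrap (Theorem~\ref{thmBoot}). Section~\ref{secExamples} verifies the assumptions for some models and forests, and shows what goes wrong without the conditions on the trees. Section~\ref{secProofs} contains the proofs.

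\section{Mixing of the process generated by a forest}\label{secMixing}
Fix $p\ge1$ and let $(Y_t)_{t\in\ZZ}$ be a real-valued, strictly stationary Markov chain of order $p$. Given the past, $Y_t$ is assumed to have a density $q(\,\cdot\mid X_t)$. The order $p$ need not be minimal. We observe the rows $(X_t,Y_t)$ for $t\in[T]:=\{1,\dots,T\}$, and we often identify a row with its time $t$. Almost surely there are no ties among the $Y_t$.

A tree uses two kinds of injected randomness, which are independent of each other and of the data. The first is an exchangeable vector of \emph{marks} $(\omega_1,\dots,\omega_T)$, such as bootstrap multiplicities, subsampling indicators or constants. The second is a family of independent \emph{seeds}, one for each position in the infinite binary tree. The root node contains all $T$ rows. A node is either declared a leaf, or split into two nonempty children according to whether $X_{t,i}\le\tau$ or $X_{t,i}>\tau$, for some direction $i$ and threshold $\tau$. We impose two rules.
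\begin{enumerate}[(i)]
\item\label{local} The decision at a node is a measurable function of $T$, the position and seed of the node, and the unordered collection of the marked rows $(X_t,Y_t,\omega_t)$ which it contains.
\item\label{balance} There are constants $\alpha,\rho>0$ and a sequence $m=m_T\ge2$ with $m=o(T)$ such that every node with at least $m$ rows is split. Whatever its marked rows are, and for each $i=1,\dots,p$, the probability is at least $\rho$ that such a node is split in direction $i$ with each child receiving at least a fraction $\alpha$ of its rows.
\end{enumerate}
Rule \ref{local} just says that the tree is grown by recursion on the data. Rule \ref{balance} makes the nodes shrink. The number $m$ may be constant, but it may also be as large as $T/\log T$, and nothing beyond \ref{local} is required of smaller nodes.

A \emph{forest} consists of $B=B_T\ge1$ trees which obey \ref{local}--\ref{balance} and are grown with i.i.d.\ copies of the marks and seeds. Put $W_b(s,t)=1/n$ if rows $s$ and $t$ lie in the same leaf of tree $b$ and this leaf contains $n$ rows, and put $W_b(s,t)=0$ otherwise. The matrix
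\begin{equation*}
W=\frac1B\sum_{b=1}^BW_b
\end{equation*}
consists of the weights of the quantile regression forest of Meinshausen \cite{meinshausen}: the fitted law of the next observation, given the input $X_s$, puts mass $W(s,t)$ at $Y_t$. Note that every row counts once in its leaf, whatever its mark. Each $W_b$ is an orthogonal projection. Hence $W$ is symmetric and doubly stochastic, with eigenvalues in $[0,1]$.

Let $\PP^*$ denote probability conditional on $(Y_t)$ and the forest. Under $\PP^*$, draw $I_0$ uniformly from $[T]$ and define, for $n\ge0$,
\begin{equation}\label{chain}
J_n\sim W(I_n,\,\cdot\,),\qquad Y_n^*=Y_{J_n},\qquad I_{n+1}=J_n+1\pmod T.
\end{equation}
Then $(Y_n^*)_{n\ge0}$ is the \emph{forest process}. The chain $(J_n)$ has the doubly stochastic transition matrix $Q=SW$, where $(Sv)_t=v_{t+1}$ is the cyclic shift. So the forest process is strictly stationary, and its marginal law is the empirical distribution of $Y_1,\dots,Y_T$.

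We write ``with high probability'' for ``with probability tending to one as $T\to\infty$'', and we use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} There are a strictly positive probability density $h$ on $\RR$ and a measurable function $V\colon\RR\to[1,\infty)$ such that
\begin{equation*}
\Bigl|\log\frac{q(y\mid x)}{h(y)}\Bigr|\le V(y)+\sum_{i=1}^pV(x_i),\qquad x\in\RR^p,\ y\in\RR.
\end{equation*}
\item\label{A2} There are $\lambda>0$ and $K<\infty$ such that $\int e^{\lambda V(y)}h(y)\dd y<\infty$ and
\begin{equation*}
\EE\exp\Bigl(\lambda\sum_{j\in F}V(Y_j)\Bigr)\le K^{|F|}\qquad\text{for every finite }F\subseteq\ZZ.
\end{equation*}
\item\label{A3} There is $\beta>0$ such that $\max_{t\in[T]}W(t,t)\le1-\beta$ with high probability.
\end{enumerate}
Assumptions \ref{A1} and \ref{A2} concern positivity and tails only, and no continuity of $q$ is needed. Assumption \ref{A3} takes the place of the usual growth condition on the leaf size. It holds with $\beta=1/2$ when all leaves contain at least two rows, and it also holds for fully grown bagged trees (Example~\ref{exBreiman}). The maximum in \ref{A3} can be read off from the fitted forest.

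We equip $\CC^T$ with the inner product $\langle u,v\rangle=T^{-1}\sum_tu_t\bar v_t$ and the corresponding norm $\|\cdot\|$.

\begin{theorem}\label{thmMixing}
Assume \ref{A1}--\ref{A3}. There are constants $C<\infty$ and $r\in(0,1)$, depending only on $p$, $\beta$ and the law of $(Y_t)$, such that with high probability
\begin{equation}\label{gap}
\|Q^nv\|\le Cr^n\|v\|\qquad\text{for all $n\ge0$ and all $v\in\CC^T$ with $\textstyle\sum_tv_t=0$.}
\end{equation}
\end{theorem}

By the Markov property, \eqref{gap} implies that the forest process is geometrically $\rho$-mixing:
\begin{equation}\label{rho}
|\Cov^*(\xi,\xi')|\le Cr^n\sqrt{\Var^*(\xi)\Var^*(\xi')}
\end{equation}
whenever $\xi$ is a function of $(Y_i^*)_{i\le j}$ and $\xi'$ is a function of $(Y_i^*)_{i\ge j+n}$.

\begin{remark}
Consider one tree with leaves of bounded size. Each fitted transition law then has a bounded number of atoms, and it stays away from $q(\,\cdot\mid x)$. The chain $(J_n)$ needs a number of steps at least of order $\log T$ to approach equilibrium in total variation. Thus \eqref{gap} does not follow from the drift and minorization conditions commonly used for fitted autoregressions, as in \cite{fkmn}.
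\end{remark}

\begin{remark}
For $p=1$ we have $X_{I_{n+1}}=Y_n^*$ unless $J_n=T$, so \eqref{chain} feeds each simulated value back to the forest. For $p\ge2$ the next input consists of $Y_n^*$ and the values which preceded it in the data, as in the matched-block bootstrap. The difference between this input and the vector of simulated lags tends to zero in probability; see \eqref{close}. Our results concern \eqref{chain}. We do not treat the variant for $p\ge2$ in which the simulated lags themselves are sent down the trees.
\end{remark}

\section{Consistency of forests as time series models}\label{secConsistency}
We now identify the limit of the forest process. The first result holds with no restriction on the leaf size.

\begin{theorem}\label{thmLaw}
Assume \ref{A1}. For every $d\ge1$ and every bounded continuous $g\colon\RR^d\to\RR$,
\begin{equation*}
\EE^*[g(Y_1^*,\dots,Y_d^*)]\longrightarrow\EE[g(Y_1,\dots,Y_d)]\qquad\text{in probability as }T\to\infty.
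\end{equation*}
\end{theorem}

Theorem~\ref{thmLaw} describes the forest process over a fixed number of steps. Together with Theorem~\ref{thmMixing} it describes stretches as long as the sample. Let $g\colon\RR^d\to\RR$ be measurable, and put $g_t=g(Y_t,\dots,Y_{t+d-1})$ and $g_t^*=g(Y_t^*,\dots,Y_{t+d-1}^*)$. Denote the autocovariance functions of these sequences by $\gamma$ and $\gamma^*$, the latter computed under $\PP^*$. We assume the following.
\begin{enumerate}[start=4,label=(A\arabic*)]
\item\label{A4} The function $g$ is continuous almost everywhere, and $|g(y)|\le\sum_{i=1}^dG(y_i)$ for some measurable $G\ge0$ with $\EE[G(Y_1)^2]<\infty$.
\end{enumerate}

\begin{theorem}\label{thmBoot}
Assume \ref{A1}--\ref{A4}. Then $\gamma$ is absolutely summable, and the following hold with $\sigma^2=\sum_{n\in\ZZ}\gamma(n)$.
\begin{enumerate}[(a)]
\item $\sum_{n\in\ZZ}|\gamma^*(n)-\gamma(n)|\to0$ in probability. In particular, the spectral density of $(g_t^*)$ converges uniformly, in probability, to that of $(g_t)$.
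\item The law of $T^{-1/2}\sum_{t=1}^T(g_t-\EE g_1)$ converges to $N(0,\sigma^2)$, and the $\PP^*$-law of $T^{-1/2}\sum_{t=1}^T(g_t^*-\EE^*g_1^*)$ converges in probability to the same limit. Hence, if $\sigma>0$,
\begin{equation*}
\sup_{x\in\RR}\biggl|\PP^*\Bigl(\frac1{\sqrt T}\sum_{t=1}^T(g_t^*-\EE^*g_1^*)\le x\Bigr)-\PP\Bigl(\frac1{\sqrt T}\sum_{t=1}^T(g_t-\EE g_1)\le x\Bigr)\biggr|\longrightarrow0
\end{equation*}
in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
By the Cram\'er--Wold device and the delta method, part (b) extends to continuously differentiable functions of finitely many such means. This includes sample autocorrelations and least squares autoregressive coefficients when $\EE[Y_1^4]<\infty$. The long-run variance can be estimated without simulation. For $d=1$, let $v$ be the vector $(g(Y_t))_{t\in[T]}$ minus its average. Part (a) gives
\begin{equation*}
2\langle v,(I-Q)^{-1}v\rangle-\|v\|^2\longrightarrow\sigma^2\qquad\text{in probability},
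\end{equation*}
where the inverse is taken on the vectors with sum zero. For $p=1$ and $T$ even, it is enough to sort the rows by $X_t$ and let $W$ average over consecutive pairs. We do not obtain rates of convergence, and the leaf size may well affect them.
\end{remark}

\section{Examples and counterexamples}\label{secExamples}
We begin with two classes of models which satisfy \ref{A1} and \ref{A2}. In both, $(\varepsilon_t)$ is i.i.d.\ with a positive density $h$, and $(Y_t)$ is a stationary solution for which $\varepsilon_t$ is independent of the past.

\begin{example}[Bounded autoregressions]
Consider \eqref{nlar} with $f$ measurable and $|f|\le M$. If $h(y+\tau)/h(y)$ is bounded over $y\in\RR$ and $|\tau|\le M$, then \ref{A1} and \ref{A2} hold with a constant $V$. This covers Laplace, logistic and Student noise, and so all the models simulated in \cite{dn}.
\end{example}

\begin{example}[Unbounded autoregressions]
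Let $Y_t=f(X_t)+\varsigma(X_t)\varepsilon_t$, where $\varsigma$ is bounded away from zero and infinity. Suppose that
\begin{equation*}
e^{-C(1+|y|^a)}\le h(y)\le Ce^{-c|y|^a}
\end{equation*}
for some $a\ge1$ and $c,C>0$, as for Gaussian noise. Suppose also that either $f$ is a causal linear autoregression function plus a bounded function, or $|f(x)|\le C+\theta^p\max_i|x_i|$ with $\theta\in(0,1)$. Then \ref{A1} holds with $V(y)=C'(1+|y|^a)$. In both cases
\begin{equation*}
|Y_t|\le C'\sum_{i\ge0}\theta^i(1+|\varepsilon_{t-i}|)
\end{equation*}
for some $\theta<1$. In the first case this follows from the moving average representation. In the second, $M_t=\max_{0\le i<p}\theta^i|Y_{t-i}|$ satisfies $M_t\le\theta M_{t-1}+C'(1+|\varepsilon_t|)$. By convexity, $\sum_{j\in F}V(Y_j)\le C''(|F|+\sum_ic_i|\varepsilon_i|^a)$ with nonrandom $c_i\in[0,1]$ such that $\sum_ic_i\le|F|$. Jensen's inequality gives $\EE e^{\lambda C''c_i|\varepsilon_i|^a}\le(\EE e^{\lambda C''|\varepsilon_1|^a})^{c_i}$, so \ref{A2} holds for small $\lambda$.
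\end{example}

Turning to forests, the $(\alpha,k,m)$-valid forests of \cite{dn} are covered for fixed $\alpha$, any $k\ge2$ and $m=o(T)$, provided their splits are computed as in \ref{local}. The next example is closer to the standard algorithm.

\begin{example}[Bagged CART trees]\label{exBreiman}
Let the marks be the multiplicities in an ordinary bootstrap sample of the rows, and let $4\le m=o(T)$. Split each node by Breiman's rule, applied to its in-bag rows, with any number of candidate directions and any node size, including one. Make a single exception. At a node with at least $m$ rows, use a median split in a uniformly chosen direction with some fixed positive probability, and also whenever Breiman's rule would stop. Then \ref{local} and \ref{balance} hold.

A CART split leaves an in-bag row in each child, and a median split leaves at least two rows. So an out-of-bag row is never alone in its leaf. For $T\ge6$, a given row is out of bag with probability at least $1/3$. By Hoeffding's inequality, every row is out of bag in at least $B/4$ trees, except with probability at most $Te^{-B/72}$. Thus \ref{A3} holds with $\beta=1/8$ if $B/\log T\to\infty$.
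\end{example}

None of \ref{local}, \ref{balance} and \ref{A3} can simply be omitted. If the trees are never split, then \eqref{chain} is the i.i.d.\ bootstrap, which ignores the dependence. If each leaf contains exactly one row, then $Q=S$ and the forest process replays the data cyclically. In that case $\sum_{t=1}^Tg_t^*$ is constant under $\PP^*$, so Theorem~\ref{thmMixing} fails, and so does Theorem~\ref{thmBoot} when $\sigma>0$. The last example concerns \ref{local}. It shows that, for fixed $k$, Theorem~\ref{thmLaw} cannot be deduced from a bound which is uniform over all trees with leaf size at least $k$, such as those in \cite{dn,ww}.

\begin{example}[Splits that look outside their node]\label{exNonlocal}
Let $p=1$, let the $Y_t$ be i.i.d.\ uniform on $(-1,1)$, fix $k\ge2$, and let $T$ be a multiple of $2k+1$. Use balanced splits to divide the rows into groups of $2k+1$ which are consecutive in the order of $X_t$. Split each group into leaves of sizes $(k,k+1)$ or $(k+1,k)$, whichever makes
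\begin{equation*}
D_T=\frac1T\sum_{s,t}W(s,t)Y_{s-2}Y_t
\end{equation*}
larger. Outside an event of probability at most $2/T$, we have $Y_0^*=X_{I_1}$ and $X_{J_1}=Y_{I_2-2}$. Since $X_{I_1}-X_{J_1}\to0$ in probability, the lag two autocovariance of the forest process is $D_T+o_p(1)$. The ranks of the $Y_t$ form a uniform permutation, so the $4k+2$ values $Y_{s-2},Y_s$ belonging to a group are asymptotically i.i.d.\ uniform, uniformly over groups. Hence $(2k+1)\EE[D_T]$ converges to the expected maximum of two different bilinear forms in these values, both with mean zero. This limit is positive, while the true autocovariance is zero.
\end{example}

\section{Proofs}\label{secProofs}
We replace $Y_t$ by $\int_{-\infty}^{Y_t}h(y)\dd y$. This is an increasing homeomorphism from $\RR$ to $(0,1)$, and it preserves the rules, the assumptions and the conclusions. From now on, therefore, $Y_t\in(0,1)$ and $h=1$. The letters $c$ and $C$ denote positive constants which do not depend on $T$ and may change from line to line. For a finite set $F\subseteq\ZZ$ we write $Y_F=(Y_j)_{j\in F}$ and $V_F=\sum_{j\in F}V(Y_j)$. Intervals of times are intervals of integers.

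The $p$-step kernel of $(X_t)$ has a positive density. Hence $X_0$ has a density, and the $n$-step kernel converges in total variation to the stationary law from almost every starting point \cite[Theorem~4]{rr}. It follows that $(Y_t)$ is ergodic and absolutely regular. The latter means that the total variation distance between the joint law of $(Y_j)_{j\le0}$ and $(Y_j)_{j\ge n}$ and the product of their laws tends to zero. Moreover, the conditional density of $Y_F$ given all other coordinates is proportional to
\begin{equation}\label{gibbs}
\prod_{t\in F+[0,p]}q(Y_t\mid X_t).
\end{equation}
In particular, blocks which are separated by at least $p$ coordinates are conditionally independent given everything outside them, and the conditional law of each depends only on the $p$ coordinates on either side of it.

\begin{lemma}\label{lemDensity}
Assume \ref{A1} and \ref{A2}. There are constants $\kappa,c>0$ and $\chi>1$ with the following properties.
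\begin{enumerate}[(a)]
\item For finite $F\subseteq\ZZ$, the conditional density of $Y_F$ given the other coordinates is at most $\exp(\kappa V_{F+[-p,p]})$.
\item If $U$ is a finite set of multiples of $p$ and $R\subseteq(0,1)^p$ is measurable, then
\begin{equation*}
\PP(X_t\notin R\text{ for all }t\in U)\le2\exp(-c|U|\Leb(R)^\chi).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $F^+=F+[-p,p]$. Each coordinate occurs in at most $p+1$ factors of \eqref{gibbs}, so the logarithm of that product is at most $(p+1)V_{F^+}$ in absolute value. Its integral over $Y_F$ is therefore at least $a^{|F|}\exp(-(p+1)V_{F^+\setminus F})$, where $a=\int_0^1e^{-(p+1)V(y)}\dd y$. Since $V\ge1$, (a) holds with $\kappa=2(p+1)+\log(1/a)$.

For (b), write $V(x)=\sum_iV(x_i)$ for $x\in(0,1)^p$, and call $t\in U$ good if $V(X_{t-p})\le v_0$. By \ref{A2} and Markov's inequality, the probability that fewer than $|U|/2$ times are good is at most $K^{p|U|}e^{-\lambda v_0|U|/2}$. We choose $v_0$ so that this is at most $e^{-|U|}$. If $t$ is good, the conditional probability of $X_t\in R$ given $(Y_j)_{j<t-p}$ is at least
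\begin{equation*}
\pi_R:=e^{-pv_0}\int_Re^{-pV(x)}\dd x\ge c\Leb(R)^\chi,\qquad\chi=1+p/\lambda.
\end{equation*}
Here we used H\"older's inequality and $\int e^{\lambda V}<\infty$. By successive conditioning, the product over $t\in U$ of $\one\{X_t\notin R\}\exp(\pi_R\one\{t\text{ is good}\})$ has expectation at most one. So the probability in (b) is at most $e^{-|U|}+e^{-\pi_R|U|/2}$.
\end{proof}

We next record what the two rules give us. Let $D=\lfloor\frac12\log_2(T/m)\rfloor$. The \emph{top nodes} of a tree are its nodes at depth $D$ together with its leaves of smaller depth. They partition $[T]$ into at most $2^D\le\sqrt T$ sets. Let $\Delta_b(t)$ be the diameter, in the maximum norm, of the inputs in the top node of tree $b$ which contains row $t$. Put $\bar\Delta_b=T^{-1}\sum_t\Delta_b(t)$.

\begin{lemma}\label{lemShrink}
We have $\EE[\bar\Delta_b]\le p(1-\alpha\rho)^D+\sqrt{m/T}$, which tends to zero.
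\end{lemma}

\begin{proof}
Fix a direction $i$, and let $\ell(A)$ be the range of $X_{t,i}$ over the rows of a node $A$. No split increases the sum of $|A|\ell(A)$ over nodes. A balanced split in direction $i$ multiplies the contribution of its node by at most $1-\alpha$, since the ranges of the children add up to at most $\ell(A)$. By \ref{balance} and induction on $j$, the sum of $|A|\ell(A)$ over the nodes at depth $j$ with at least $m$ rows has expectation at most $T(1-\alpha\rho)^j$. The top nodes with fewer than $m$ rows contain at most $2^Dm\le T\sqrt{m/T}$ rows in total.
\end{proof}

Fix a measurable set $H\subseteq(0,1)^p$. Call row $t$ \emph{hidden} if $X_t\in H$, and \emph{visible} otherwise. Let $W_b^H(s,t)=W_b(s,t)$ if the top node of $s$ in tree $b$ contains no hidden row, and let $W_b^H(s,t)=0$ otherwise. The next lemma says that the hidden rows, and the time order of the visible ones, have little influence on $W_b^H$.

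\begin{lemma}\label{lemCode}
There is a nonrandom set of $e^{o(T)}$ codes with the following property. Each code $\mathfrak c$ defines a symmetric substochastic matrix $W_b^{\mathfrak c}$, indexed by the visible rows, which is a function of the seeds of tree $b$ and the unordered collection of visible marked rows. Almost surely, $W_b^H$ is one of these matrices, extended by zero to the hidden rows.
\end{lemma}

\begin{proof}
A code assigns a symbol to each position of depth at most $D$. The symbol is either a pair $(i,j)$ with $1\le i\le p$ and $0\le j\le T$, or one of the words ``active'' and ``inactive''. There are at most $(2+p(T+1))^{2\sqrt T}$ codes. Start with all visible rows at the root. At a node of depth less than $D$ with symbol $(i,j)$, send the $j$ rows with the smallest $i$-th input to the left and the others to the right. At a nonempty active node, grow a subtree by the rule in \ref{local}. Discard the rows at any other node. Let $W_b^{\mathfrak c}$ average within the leaves obtained in this way. Set it to zero if some instruction cannot be carried out.

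Now take the code which records the direction of each actual split above the top nodes and the number of visible rows it sends to the left. Let it declare a top node active if that node contains no hidden row, and inactive otherwise. By \ref{local}, this code gives $W_b^H$.
\end{proof}

To prove Theorem~\ref{thmMixing}, we show that no set $A\subseteq[T]$ with $|A|\le T/2$ is both nearly invariant under the shift and nearly a union of leaves. Write
\begin{equation*}
W(A,A^c)=\sum_{s\in A,\,t\notin A}W(s,t),
\end{equation*}
and let $\partial A$ be the number of $t\in[T]$ for which exactly one of $t$ and $t+1\pmod T$ lies in $A$. For $0<x\le T$,
\begin{equation}\label{count}
|\{A\subseteq[T]:\partial A\le x\}|\le2\sum_{j\le x}\binom Tj\le2(eT/x)^x.
\end{equation}

We first treat small sets, by a geometric argument which applies to all trees at once. The \emph{box} of a pair of points is the smallest closed rectangle containing both. A family of disjoint pairs is \emph{separable} if it has at most one member, or if some axis-parallel split which breaks no pair divides it into two nonempty separable families. Subfamilies of a separable family are separable, and its boxes are disjoint.

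A \emph{scheme} is an ordered binary tree with $N$ leaves and a direction at each internal node. There are at most $(4p)^N$ schemes. A scheme arranges $2N$ points in pairs as follows. At a node whose left subtree has $N_1$ leaves, it sends to the left the $2N_1$ points which are smallest in the given direction. Every separable family of $N$ pairs is produced from its points by some scheme.

\begin{lemma}\label{lemBoxes}
Let $R_1,\dots,R_N$ be the boxes produced by a fixed scheme from $2N$ independent uniform points in $(0,1)^p$. Then
\begin{equation*}
\EE\Bigl[\prod_{i=1}^N\Leb(R_i)^{-1/2}\Bigr]\le C^NN^{N/2},
\end{equation*}
where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
Denote the expectation by $M$. If $N=1$, then $M=(8/3)^p$. Otherwise, let the subschemes at the root have $N_1$ and $N_2$ leaves, and let $M_1$ and $M_2$ be their expectations. Let $\tau$ be the $(2N_1+1)$-th smallest coordinate in the direction of the root. It has the beta distribution with parameters $(2N_1+1,2N_2)$. Given $\tau$, the two groups of points are independent. The left group is i.i.d.\ uniform on a rectangle of volume $\tau$, and it contributes the factor $\tau^{-N_1/2}M_1$.

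After rescaling $[\tau,1]$ to $[0,1]$, the right group has the law of $2N_2$ uniform points which have been stretched in the root direction by $x\mapsto(x-x_{\min})/(1-x_{\min})$. Stretching preserves the pairing and increases all volumes. So the right group contributes at most $(1-\tau)^{-N_2/2}M_2$. With $\phi(N)=\Gamma(3N/2+1)/\Gamma(2N+1)$, the beta integral gives
\begin{equation*}
M\le\EE\bigl[\tau^{-N_1/2}(1-\tau)^{-N_2/2}\bigr]M_1M_2=\frac43\,\frac{\phi(N_1)\phi(N_2)}{\phi(N)}\,M_1M_2.
\end{equation*}
By induction, $\phi(N)M\le(4/3)^{N-1}(\phi(1)(8/3)^p)^N$. Finally, $1/\phi(N)\le(2N+1)^{N/2}$ because $(\log\Gamma)'(x)\le\log x$.
\end{proof}

Call a pair of rows \emph{empty} if the box of their inputs contains no other input $X_t$ with $t\in[T]$. Such rows are potential nearest neighbors in the sense of Lin and Jeon \cite{linjeon}.

\begin{lemma}\label{lemSmall}
Assume \ref{A1}--\ref{A3}. There is $\delta\in(0,1/3)$ such that, with high probability, $W(A,A^c)\ge\beta|A|/6$ for all $A\subseteq[T]$ with $|A|\le\delta T$ and $\partial A\le\delta|A|$.
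\end{lemma}

\begin{proof}
\emph{Step 1: reduction to empty pairs.} Consider a leaf of tree $b$ with $n\ge2$ rows, of which $a$ lie in $A$. Sort its rows by their first input and form $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of consecutive rows. These pairs are empty, since the leaf consists of all rows with input in some rectangle. The number of them contained in $A$ is at least
\begin{equation*}
\max\Bigl\{0,\frac n3-(n-a)\Bigr\}\ge\frac an\Bigl(\frac n3-(n-a)\Bigr)=\frac a3-\frac{a(n-a)}n.
\end{equation*}
Summing over leaves, we find in $A$ a separable family of at least
\begin{equation*}
\frac13\sum_{t\in A}(1-W_b(t,t))-W_b(A,A^c)
\end{equation*}
empty pairs. On the event in \ref{A3}, the average of this number over $b$ is at least $\beta|A|/3-W(A,A^c)$. Call a nonempty set $A$ \emph{bad} if it contains a separable family of at least $\beta|A|/6$ empty pairs. It suffices to show that, with high probability, none of the sets in the lemma is bad.

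\emph{Step 2: a fixed set.} Fix $A$ with $s=|A|\in[1,\delta T]$, and put $\Lambda=\log(T/s)\ge\log(1/\delta)$. The constants below do not depend on $\delta$, which we take to be sufficiently small. The input $X_t$ uses the coordinates in the window $[t-p,t-1]$. In a family of disjoint pairs, the windows of one pair meet those of at most $4(p-1)$ other pairs. Hence a bad set contains a separable family of $N=\lceil\beta s/(48p)\rceil$ empty pairs in which different pairs use disjoint coordinates, and in which either $|t-t'|\ge p$ for all pairs $\{t,t'\}$, or $|t-t'|<p$ for all of them.

In the first case, specify the set of $2N$ times and a scheme. In the second case, specify the pairs. There are at most $2^s(4p)^N+2^sp^N\le C^s$ specifications. Fix one, and let $F$ be the union of the windows involved. The specification determines boxes $R_1,\dots,R_N$ as functions of $Y_F$. Let $U$ be the set of multiples of $p$ in $[T]$ whose windows avoid $F$. Then $|U|\ge\lfloor T/p\rfloor-ps\ge T/(2p)$. If the specification describes a family as above, the following event occurs:
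\begin{equation*}
\mathcal E=\{\text{the boxes are disjoint and contain no $X_t$ with $t\in U$}\}.
\end{equation*}

Let $\tilde\PP$ be the law under which the coordinates outside $F$ keep their distribution, while those in $F$ are i.i.d.\ uniform and independent of them. Then $\tilde\EE[\prod_i\Leb(R_i)^{-1/2}]\le C^NN^{N/2}$. In the first case this is Lemma~\ref{lemBoxes}. In the second case the boxes are independent, with volumes of the form $\prod_{i=1}^p|Y_{t'-i}-Y_{t-i}|$ where $t<t'$. Integrating out $Y_{t'-1},\dots,Y_{t'-p}$ in this order bounds the expectation for each box by $(2\sqrt2)^p$.

Let $u=e^{-\Lambda/(2\chi)}$. If the volumes add up to at most $u$, their product is at most $(u/N)^N$, and we apply Markov's inequality. Otherwise we condition on $Y_F$ and apply Lemma~\ref{lemDensity}(b) to the union of the boxes. Since $Tu^\chi=se^{\Lambda/2}$, we get
\begin{equation*}
\tilde\PP(\mathcal E)\le C^Nu^{N/2}+2\exp(-cse^{\Lambda/2})\le e^{-c_1s\Lambda}
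\end{equation*}
for some $c_1>0$. The set $A'=A+[-2p,p]$ contains $F+[-p,p]$ and has at most $(3p+1)s$ elements. By Lemma~\ref{lemDensity}(a), the density of $\PP$ with respect to $\tilde\PP$ is at most $e^{c_1s\Lambda/2}$ on the event $\{\kappa V_{A'}\le c_1s\Lambda/2\}$. Using \ref{A2} on the complement of this event, we conclude that
\begin{equation*}
\PP(A\text{ is bad})\le C^se^{-c_1s\Lambda/2}+K^{(3p+1)s}e^{-\lambda c_1s\Lambda/(2\kappa)}\le e^{-c_2s\Lambda}
\end{equation*}
for some $c_2>0$.

\emph{Step 3: the union bound.} By \eqref{count}, at most $2e^{3\delta s\Lambda}$ sets of size $s$ satisfy $\partial A\le\delta s$. If $3\delta\le c_2/2$, the probability that one of the sets in the lemma is bad is at most $2\sum_{1\le s\le\delta T}(s/T)^{c_2s/2}$. Each term tends to zero and is bounded by $\delta^{c_2s/2}$, so the sum tends to zero.
\end{proof}

For large sets we use rule \ref{local}. The idea is that two rows can change places in time without being noticed, provided their neighbors in time are hidden. For $\epsilon\in(0,1)$, call $w\in\CC^T$ \emph{$\epsilon$-spread} if, for every $\zeta\in\CC$, at least $\epsilon T$ of its entries satisfy $|w_t-\zeta|>\epsilon$.

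\begin{lemma}\label{lemLarge}
Assume \ref{A1} and \ref{A3}, and let $\epsilon\in(0,1)$. There is $c_\epsilon>0$, depending only on $\epsilon$, $p$, $\beta$ and the law of $(Y_t)$, such that the following holds. If $\mathcal W_T$ is a nonrandom family of at most $e^{c_\epsilon T}$ vectors which are $\epsilon$-spread, then with high probability
\begin{equation*}
\sum_{s,t}W(s,t)\one\{|w_s-w_t|>\epsilon/2\}\ge c_\epsilon T\qquad\text{for all }w\in\mathcal W_T.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1: many rows can be exchanged.} Put $c_1=\epsilon/(16p+2)$ and $n=\lfloor c_1T\rfloor$. For each $w\in\mathcal W_T$, fix pairs of times $(s_i,s_i')$, $i=1,\dots,n$, with $|w_{s_i}-w_{s_i'}|>\epsilon$ and with all $2n$ times more than $4p$ apart. They can be chosen one after another, because fewer than $\epsilon T$ times are excluded at each stage.

Choose sets $E_0\subseteq(0,1/3)$ and $E_1\subseteq(2/3,1)$ of positive measure on which $V$ is bounded. Call a time $s$ \emph{isolated} if $Y_j\in E_1$ for $j\in[s-p,s-1]$ and $Y_j\in E_0$ for all other $j\in[s-2p,s+p]$. Call a pair $(s_i,s_i')$ \emph{free} if both its times are isolated, and let $\mathcal F(w)$ be the set of times in free pairs.

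Let $\pi_s$ be the conditional probability that $s$ is isolated, given the coordinates outside the block $[s-2p,s+p]$. The sequence $(\pi_s)$ is positive, stationary and ergodic. Hence there is a constant $\pi_*>0$ such that, with high probability, $\pi_s<\pi_*$ for fewer than $n/2$ times $s\in[T]$. This event does not involve $w$. For fixed $w$, the $2n$ blocks are conditionally independent given the coordinates outside them. If at least $n/2$ pairs have $\min\{\pi_{s_i},\pi_{s_i'}\}\ge\pi_*$, Chernoff's bound shows that fewer than $\pi_*^2n/4$ pairs are free with conditional probability at most $e^{-\pi_*^2n/16}$. So there is $c_2>0$ such that, if $c_\epsilon$ is small enough, with high probability
\begin{equation}\label{manyFree}
|\mathcal F(w)|\ge c_2T\qquad\text{for all }w\in\mathcal W_T.
\end{equation}

\emph{Step 2: the exchanges are invisible.} Fix $w$ and a tree $b$, and let $H=\{x:\min_ix_i<1/3\}$. To \emph{swap} a free pair $(s,s')$ means to exchange $(Y_{[s-p,s]},\omega_s)$ with $(Y_{[s'-p,s']},\omega_{s'})$. This exchanges the marked rows $s$ and $s'$, and it preserves the set of free pairs. The only other rows affected are those within distance $p$ of $s$ or $s'$. These are hidden both before and after the swap, since $Y_{t-p}\in E_0$ for $t\in[s-p,s-1]$ and $Y_{t-1}\in E_0$ for $t\in[s+1,s+p]$. So swaps do not change the unordered collection of visible marked rows.

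Condition on the seeds, and on the data and marks up to swaps of free pairs. Swaps preserve the product of Lebesgue measure and the exchangeable law of the marks. In the density of the data, the swap of $(s,s')$ changes only the factors $q(Y_t\mid X_t)$ with $t$ within distance $p$ of $s$ or $s'$. These factors involve only coordinates in the two blocks, which lie in $E_0\cup E_1$. By \ref{A1}, they are bounded away from zero and infinity. Consequently the orientations of the free pairs are conditionally independent, and each of the two orientations of a pair has probability at least some constant $c_3>0$.

\emph{Step 3: concentration.} Under this conditioning, each matrix $W_b^{\mathfrak c}$ of Lemma~\ref{lemCode} is fixed as a matrix on the visible marked rows $e$. Only the times $t(e)$ of the rows in free pairs are random. Consider
\begin{equation*}
\Xi=\sum_{e,e'}W_b^{\mathfrak c}(e,e')\one\{|w_{t(e)}-w_{t(e')}|>\epsilon/2\},\qquad
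M=\sum_{e\text{ in a free pair}}\ \sum_{e'\ne e}W_b^{\mathfrak c}(e,e').
\end{equation*}
Let $e$ belong to a free pair. If $e'$ is its partner, the indicator equals one. For any other $e'\ne e$, and whatever $t(e')$ is, the indicator equals one for at least one of the two possible times of $e$. So the conditional mean of $\Xi$ is at least $c_3M$. One swap changes $\Xi$ by at most $4$. McDiarmid's inequality \cite{mcdiarmid} now gives
\begin{equation*}
\PP(\Xi<c_3M-xT)\le e^{-x^2T/8},\qquad x:=\beta c_2c_3/2.
\end{equation*}
Let $\mathcal E_b$ be the event that $\Xi<c_3M-xT$ for some code and some $w\in\mathcal W_T$. Its probability does not depend on $b$, and it tends to zero if $c_\epsilon\le x^2/16$.

If $s\in\mathcal F(w)$ and $\Delta_b(s)\le1/3$, the top node of $s$ contains no hidden row. At most $3T\bar\Delta_b$ rows have $\Delta_b(s)>1/3$. Using the code which gives $W_b^H$, we obtain for all $w\in\mathcal W_T$ that
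\begin{equation*}
\sum_{s,t}W_b(s,t)\one\{|w_s-w_t|>\epsilon/2\}\ge c_3\sum_{s\in\mathcal F(w)}(1-W_b(s,s))-T(x+3\bar\Delta_b+\one_{\mathcal E_b}).
\end{equation*}
The average of $3\bar\Delta_b+\one_{\mathcal E_b}$ over $b$ tends to zero in mean, by Lemma~\ref{lemShrink}. By \ref{A3} and \eqref{manyFree}, the average of the right-hand side over $b$ is therefore at least $xT/2$ for all $w\in\mathcal W_T$, with high probability. It remains to require $c_\epsilon\le x/2$.
\end{proof}

We will use Cheeger's inequality in the following form \cite{lawlersokal}. If $P$ is a symmetric stochastic matrix on $[T]$ with $P(A,A^c)\ge\Phi|A|$ whenever $|A|\le T/2$, then $\langle v,(I-P)v\rangle\ge\Phi^2\|v\|^2/2$ for all $v$ with sum zero. Since $Q$ is not reversible, we must also exclude nearly periodic behavior.

\begin{proof}[Proof of Theorem~\ref{thmMixing}]
Define a seminorm by
\begin{equation*}
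[v]^2=\langle v,(I-W)v\rangle=\frac1{2T}\sum_{s,t}W(s,t)|v_s-v_t|^2.
\end{equation*}
It satisfies $\|v-Wv\|\le[v]\le\|v\|$. For $|z|=1$, put $N_z(v)=[v]+\|v-zSv\|$. In the first two steps we show that, for some $c_*\in(0,1]$ and with high probability,
\begin{equation}\label{allz}
N_z(v)\ge c_*\|v\|\qquad\text{for all $|z|=1$ and all $v$ with sum zero.}
\end{equation}

\emph{Step 1: $z$ near one.} Let $P=\frac12W+\frac14(S+S^{-1})$, so that
\begin{equation*}
P(A,A^c)=\tfrac12W(A,A^c)+\tfrac14\partial A,\qquad\langle v,(I-P)v\rangle=\tfrac12[v]^2+\tfrac14\|v-Sv\|^2.
\end{equation*}
By Lemma~\ref{lemSmall}, with high probability $P(A,A^c)\ge c|A|$ whenever $|A|\le\delta T$. If $\delta T<|A|\le T/2$, then $\one_A$ is $\delta$-spread. By \eqref{count}, there is $\delta'>0$ such that, for large $T$, at most $e^{c_\delta T}$ of these sets have $\partial A\le\delta'T$. Lemma~\ref{lemLarge} gives $2W(A,A^c)\ge c_\delta T$ for all of those, and the remaining sets have $P(A,A^c)\ge\delta'T/4$. By Cheeger's inequality there is $c_0\in(0,1]$ such that, with high probability,
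\begin{equation}\label{zone}
N_1(v)\ge c_0\Bigl\|v-\frac1T\sum_tv_t\Bigr\|\qquad\text{for all }v\in\CC^T.
\end{equation}
This proves the bound in \eqref{allz}, with constant $c_0/2$, for $|z-1|\le c_0/2$.

\emph{Step 2: $z$ away from one.} Let $L$ be a large even integer. Divide $[T]$ into consecutive intervals of length $L$, the last possibly shorter, and let $t_j$ be the first point of the $j$-th interval. Let $\mathcal W_T$ consist of the vectors given on the $j$-th interval by
\begin{equation*}
w_t=a_jz_0^{-(t-t_j)},\qquad\text{where }a_j^L=1,\quad z_0^{L^2}=1,\quad|z_0-1|\ge c_0/4.
\end{equation*}
Neighboring entries within an interval differ by at least $c_0/4$, so these vectors are $\epsilon$-spread with $\epsilon=c_0/9$. There are at most $L^{3+T/L}$ of them. Put $c_1=\epsilon\sqrt{c_\epsilon/8}$, and fix $L$ so large that $(\log L)/L<c_\epsilon$, $\pi/L^2\le c_0/4$ and $2\pi/L\le c_1/2$. By Lemma~\ref{lemLarge}, with high probability $[w]\ge c_1$ for all $w\in\mathcal W_T$.

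Now let $|z-1|>c_0/2$, $\|v\|=1$ and $\eta=N_z(v)$. The vector $|v|$ of absolute values satisfies $N_1(|v|)\le\eta$. By \eqref{zone} it lies within distance $\eta/c_0$ of a nonnegative constant, and hence within $2\eta/c_0$ of the constant one. Put $u_t=v_t/|v_t|$, with $u_t=1$ if $v_t=0$. Then $\|u-v\|\le2\eta/c_0$. Since $N_z$ is a seminorm bounded by $3\|\cdot\|$, we get $N_z(u)\le7\eta/c_0$.

Define $w\in\mathcal W_T$ by taking $a_j$ nearest to $u_{t_j}$ and $z_0$ nearest to $z$. For $t$ in the $j$-th interval,
\begin{equation*}
|u_t-w_t|\le\sum_{i=t_j}^{t-1}|u_i-zu_{i+1}|+\frac{2\pi}L.
\end{equation*}
By the Cauchy--Schwarz inequality, $\|u-w\|\le L\|u-zSu\|+2\pi/L$. Therefore
\begin{equation*}
c_1\le[w]\le[u]+\|u-w\|\le7L\eta/c_0+c_1/2.
\end{equation*}
So $\eta\ge c_0c_1/(14L)$, and \eqref{allz} is proved.

\emph{Step 3: the resolvent.} Let $|z|=1$, let $v$ have sum zero and norm one, and suppose that $\eta:=\|v-zQv\|\le1$. Then $\|Wv\|=\|Qv\|\ge1-\eta$, so $[v]^2\le1-\|Wv\|^2\le2\eta$. Hence
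\begin{equation*}
c_*\le N_z(v)\le[v]+\eta+\|v-Wv\|\le4\sqrt\eta.
\end{equation*}
Put $\eta_0=c_*^2/32$, and restrict $Q$ to the invariant subspace of vectors with sum zero. We have shown that $\|(I-zQ)v\|\ge2\eta_0\|v\|$ for $|z|=1$. Since $\|Q\|\le1$, the matrix $I-zQ$ is invertible for all $|z|\le1+\eta_0$, and its inverse has norm at most $1/\eta_0$ on the circle $|z|=1+\eta_0$. The Taylor coefficients of $(I-zQ)^{-1}$ are the powers $Q^n$. Cauchy's estimate gives $\|Q^n\|\le\eta_0^{-1}(1+\eta_0)^{-n}$.
\end{proof}

We turn to Theorem~\ref{thmLaw}, and first prescribe the tree used in each step. Let $b_0,b_1,\ldots\in\{1,\dots,B\}$ be nonrandom, possibly depending on $T$, and run \eqref{chain} with $J_i\sim W_{b_i}(I_i,\cdot)$. All $I_i$ and $J_i$ are still uniform on $[T]$ under $\PP^*$. We join the observed past of the starting row to the simulated future by setting
\begin{equation*}
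Z_j=Y_{I_0+j}\quad(j<0),\qquad Z_j=Y_{J_j}\quad(j\ge0).
\end{equation*}
The index $I_0+j$ is not reduced modulo $T$. For each $i\ge0$,
\begin{equation}\label{close}
X_{J_i}-X_{I_i}\longrightarrow0\quad\text{and}\quad X_{I_i}-(Z_{i-1},\dots,Z_{i-p})\longrightarrow0\qquad\text{in probability}.
\end{equation}
The first difference has maximum norm at most $\Delta_{b_i}(I_i)$, so Lemma~\ref{lemShrink} applies. The second statement follows by induction, since $X_{I_{i+1}}$ consists of $Z_i$ and the first $p-1$ entries of $X_{J_i}$, unless $J_i=T$.

We will prove the following statement by induction on $n\ge0$.
\begin{itemize}
\item[$(\mathrm C_n)$] For every choice of $(b_i)$ and every $\ell\ge1$, the $\PP^*$-law of $(Z_{-\ell},\dots,Z_{n-1})$ converges weakly, in probability, to the law of $(Y_{-\ell},\dots,Y_{n-1})$.
\end{itemize}
The main point is that, given $X_{I_0}$, the simulated future is asymptotically independent of the observed past. Fix $L\ge1$ and put $F_s=[s-p-L,s-p-1]$. For each $s$, let $Y'_{F_s}$ be a fresh draw from the conditional law of $Y_{F_s}$ given the other coordinates. Given $(Y_t)$, these draws are independent of each other, of the forest and of the chain. We include them in the conditioning that defines $\PP^*$.

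\begin{lemma}\label{lemPast}
Assume \ref{A1} and $(\mathrm C_n)$. Let $\varphi$ and $\psi$ be measurable functions with values in $[0,1]$, and put $d_s=\varphi(Y_{F_s})-\varphi(Y'_{F_s})$ and $\Psi=\psi(X_{I_0},Z_0,\dots,Z_n)$. Then $\EE^*[d_{I_0}\Psi]\to0$ in probability.
\end{lemma}

\begin{proof}
The rows which involve a coordinate in $F_s$ are those with $t\in[s-p-L,s-1]$. Let $\mathcal P_s$ list their $L+p$ inputs, followed by the altered inputs obtained when $Y_{F_s}$ is replaced by $Y'_{F_s}$. The input at time $s-p-L$ does not change, so there are $L+p-1$ altered inputs. For a measurable set $H$, define
\begin{equation*}
v_s^H=\sum_{j_0,\dots,j_n}W_{b_0}^H(s,j_0)\prod_{i=1}^nW_{b_i}^H(j_{i-1}+1,j_i)\,\psi(X_s,Y_{j_0},\dots,Y_{j_n}),
\end{equation*}
with $j_{i-1}+1$ taken modulo $T$, and
\begin{equation*}
\Sigma_H=\frac1T\sum_{s=1}^Td_s\one\{\mathcal P_s\subseteq H\}\,v_s^H.
\end{equation*}
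In other words, $\Sigma_H=\EE^*[d_{I_0}\Psi\one_{\mathcal E_H}]$. Here $\mathcal E_H$ is the event that $\mathcal P_{I_0}\subseteq H$ and that, for each $i\le n$, the top node of $I_i$ in tree $b_i$ contains no hidden row.

\emph{Step 1: $\Sigma_H\to0$ in probability for fixed $H$.} It suffices to treat the sum over $s$ in one residue class modulo $L+2p$. The blocks $F_s$ of this class are separated by $2p$ coordinates. Condition on the marks, the seeds, the coordinates outside these blocks, and the unordered pairs $\{Y_{F_s},Y'_{F_s}\}$. By \eqref{gibbs}, independent fair coins then decide which member of each pair is the observed one. Whether $\mathcal P_s\subseteq H$ does not depend on the coins. Condition also on the coins of those $s$ for which $\mathcal P_s\not\subseteq H$.

The remaining coins affect only rows which are hidden under both outcomes. So the visible rows and their times are now fixed. Replace each $W_{b_i}^H$ in $v_s^H$ by $W_{b_i}^{\mathfrak c_i}$, for fixed codes $\mathfrak c_0,\dots,\mathfrak c_n$. Then $v_s^H$ becomes a fixed number in $[0,1]$, while each remaining coin determines the sign of its $d_s$. By Hoeffding's inequality, the sum exceeds $xT$ in absolute value with probability at most $2e^{-x^2T/2}$. There are $e^{o(T)}$ choices of the codes, and by Lemma~\ref{lemCode} one of them gives $v_s^H$ for all $s$. A union bound proves the claim.

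\emph{Step 2: averaging over $H$.} We remove the indicator by random selection, as is common in decoupling arguments. Divide the unit cube into $N^p$ cubes of side $1/N$. Let $H$ contain each cube with probability $1/2$, independently, and let $\bar\Sigma$ be the average of $\Sigma_H$ over $H$. For fixed $N$, Step 1 gives $\bar\Sigma\to0$ in probability, and hence in mean.

Consider the $\nu=2(L+p)+n$ points in the list $\mathcal P_{I_0},X_{I_0},\dots,X_{I_n}$. Let $\mathcal G$ be the event that they lie in $\nu$ different cubes and that, for each $i\le n$, all inputs in the top node of $I_i$ in tree $b_i$ lie in one cube. On $\mathcal G$, the probability of $\mathcal E_H$ over the choice of $H$ is exactly $2^{-\nu}$. Hence
\begin{equation*}
\bigl|\EE^*[d_{I_0}\Psi]-2^\nu\bar\Sigma\bigr|\le2^\nu\,\PP^*(\mathcal G^c).
\end{equation*}
Since $\nu$ does not depend on $N$, it remains to prove that
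\begin{equation}\label{goodEvent}
\lim_{N\to\infty}\limsup_{T\to\infty}\PP(\mathcal G^c)=0.
\end{equation}

\emph{Step 3: proof of \eqref{goodEvent}.} Unconditionally, $X_{I_i}$ has the law of $X_0$, which gives no mass to the faces of the cubes. Also, $\Delta_{b_i}(I_i)\to0$ in probability. So the condition on the top nodes holds with high probability for each $N$. We must also bound the probability that two points of the list are within distance $1/N$. There are three cases.

First, suppose that neither point is an altered input. By $(\mathrm C_n)$ and \eqref{close}, the pair converges in law to $(X_j,X_{j'})$ for some $j\ne j'$, and $X_j\ne X_{j'}$ almost surely. Note that $X_{I_n}$ requires the $Z_j$ only up to $j=n-1$. The portmanteau theorem settles this case.

Second, suppose that both points belong to $\mathcal P_{I_0}$. By stationarity, their joint law does not depend on $T$. They are almost surely different, because the observed and redrawn coordinates have a joint density.

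Third, compare an altered input with $X_{I_i}$. The altered input has a redrawn coordinate. Given $(Y_t)$ and $I_0$, this coordinate has a density and is independent of $X_{I_i}$. So the probability is at most the expected value of the largest mass which that conditional density gives to an interval of length $2/N$. This expectation does not depend on $T$, and it tends to zero as $N\to\infty$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLaw}]
Statement $(\mathrm C_0)$ is the ergodic theorem. Assume $(\mathrm C_n)$, and apply it to the chain started from $I_1$ with the trees $b_1,b_2,\dots$. Since $I_1=J_0+1$ unless $J_0=T$, it shows that the $\PP^*$-law of $(X_{J_0},Z_0,\dots,Z_n)$ converges to the law of $(X_0,Y_0,\dots,Y_n)$. By \eqref{close},
\begin{equation}\label{forward}
\text{the $\PP^*$-law of }(X_{I_0},Z_0,\dots,Z_n)\text{ converges to the law of }(X_0,Y_0,\dots,Y_n)
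\end{equation}
weakly in probability.

Let $\varphi$ and $\psi$ be continuous functions from $[0,1]^\ell$ and $[0,1]^{p+n+1}$ to $[0,1]$. Put $a_s=\varphi(Y_{[s-p-\ell,s-p-1]})$, define $\Psi$ as in Lemma~\ref{lemPast}, and let $v_s=\EE^*[\Psi\mid I_0=s]$. Take $L\ge\ell$, and let $a_s'$ be the value of $a_s$ when $Y_{F_s}$ is replaced by $Y'_{F_s}$. Then
\begin{equation}\label{replace}
\EE^*[a_{I_0}\Psi]=\frac1T\sum_{s=1}^Ta_s'v_s+o_p(1)=\frac1T\sum_{s=1}^T\EE[a_s\mid Y_j,\ j\notin F_s]\,v_s+o_p(1).
\end{equation}
The first equality is Lemma~\ref{lemPast}. The second is Chebyshev's inequality, since the $a_s'$ are independent given $(Y_t)$ and the forest, and these determine the $v_s$.

By the Markov property, $\EE[a_s\mid Y_j,\ j\ge s-p]=\bar\varphi(X_s)$ for some function $\bar\varphi$. Let $\xi$ be a function of $(Y_j)_{j\notin F_s}$ with $|\xi|\le1$. The expectation of $(a_s-\bar\varphi(X_s))\xi$ would vanish if $(Y_j)_{j<s-p-L}$ and $(Y_j)_{j\ge s-p-\ell}$ were independent. By absolute regularity it therefore tends to zero as $L\to\infty$, uniformly in $\xi$. This means that
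\begin{equation*}
\EE\bigl|\EE[a_s\mid Y_j,\ j\notin F_s]-\bar\varphi(X_s)\bigr|\longrightarrow0\qquad\text{as }L\to\infty,
\end{equation*}
and the left-hand side does not depend on $s$.

Given $\epsilon>0$, choose $L$ so that this expectation is below $\epsilon$. Choose also a continuous $\varphi_0\colon[0,1]^p\to[0,1]$ with $\EE|\bar\varphi(X_0)-\varphi_0(X_0)|<\epsilon$. The last average in \eqref{replace} is then within $2\epsilon$ in mean of $\EE^*[\varphi_0(X_{I_0})\Psi]$. By \eqref{forward}, the latter converges to $\EE[\varphi_0(X_0)\psi(X_0,Y_0,\dots,Y_n)]$, which is within $\epsilon$ of $\EE[a_0\psi(X_0,Y_0,\dots,Y_n)]$. Since $\epsilon$ was arbitrary,
\begin{equation*}
\EE^*[a_{I_0}\Psi]\longrightarrow\EE[a_0\psi(X_0,Y_0,\dots,Y_n)]\qquad\text{in probability}.
\end{equation*}
Linear combinations of products $\varphi\psi$ are uniformly dense in the continuous functions on the closed cube. This proves $(\mathrm C_{n+1})$. The limit laws are carried by the open cubes, so the weak convergence holds there as well.

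Finally, the law of $(Y_0^*,\dots,Y_d^*)$ under \eqref{chain} is the average, over all $(b_0,\dots,b_d)$, of the laws just considered. The mean absolute error in the theorem is thus at most the largest such error over $(b_0,\dots,b_d)$. This tends to zero, because the indices were allowed to depend on $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmBoot}]
By Theorems~\ref{thmMixing} and~\ref{thmLaw} and the ergodic theorem, every sequence of sample sizes has a subsequence along which, almost surely, the following hold:
\begin{itemize}
\item inequality \eqref{rho} is valid for all large $T$;
\item all finite-dimensional distributions of $(Y_n^*)$ converge to those of $(Y_n)$;
\item $\EE^*[G(Y_0^*)^2\one\{G(Y_0^*)>M\}]\to\EE[G(Y_0)^2\one\{G(Y_0)>M\}]$ for every integer $M$.
\end{itemize}
It suffices to prove convergence along such a subsequence, for a fixed outcome with these properties.

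Passing to the limit in \eqref{rho} shows that the same inequality holds for $(Y_t)$. This follows first for bounded continuous functions of finitely many coordinates, and then for all square integrable functions by approximation. Consequently
\begin{equation}\label{decay}
|\gamma^*(n)|\le C_dr^{|n|}\gamma^*(0),\qquad|\gamma(n)|\le C_dr^{|n|}\gamma(0),
\end{equation}
where $C_d$ does not depend on $g$. By \ref{A4} and the third property, the variables $(g_0^*)^2$ are uniformly integrable as $T\to\infty$. The limit laws have densities, so the continuous mapping theorem applies, and $\gamma^*(n)\to\gamma(n)$ for each $n$. Part (a) follows from \eqref{decay} and dominated convergence.

For (b), suppose first that $g$ is bounded. We use Bernstein's blocking argument. Divide $[T]$ into alternating long and short blocks of lengths $\lfloor T^{1/3}\rfloor$ and $\lfloor T^{1/6}\rfloor$. By \eqref{decay}, the sum of $g_t^*$ over the short blocks and the remainder has variance $o(T)$. By \eqref{rho}, the characteristic function of the normalized sum over the long blocks differs from the product of the characteristic functions of the blocks by at most $CTr^{T^{1/6}}$, which tends to zero. We may therefore treat the long blocks as independent. Their centered sums are bounded by $CT^{1/3}=o(\sqrt T)$, and by (a) their variances add up to $T(\sigma^2+o(1))$. Lindeberg's theorem gives the limit $N(0,\sigma^2)$. If $\sigma=0$, Chebyshev's inequality does.

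For general $g$, let $g^M=\max\{-M,\min\{g,M\}\}$. By \eqref{decay}, the normalized sum for $g-g^M$ has limiting variance at most $C\,\EE[(g_0-g_0^M)^2]$, which tends to zero as $M\to\infty$. The same bound shows that the long-run variance for $g^M$ tends to $\sigma^2$. This proves the central limit theorem under $\PP^*$. The same argument applies to $(g_t)$ under $\PP$. For $\sigma>0$, the uniform convergence of the distribution functions follows from P\'olya's theorem.
\end{proof}

\end{document}
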